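# Covariate-Blind Design of Personalized Dose-Finding Clinical Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The biomarker that defines a patient's type may come back from the laboratory only after the dose has been given. This work asks what that delay costs in the Bayesian normal dose-finding model of Delshad and Khademi (2022), with at least three doses. We call a policy *blind* if it assigns each dose before seeing that patient's covariates. For fixed patient types and a nondegenerate normal model, we show that blind policies are optimal to first order as the number of patients $N$ grows. We then let the number of types grow, assuming equal prevalences, a hierarchical normal prior, and $N/(K\log 2K)\to\infty$, where $K$ is the number of parameters per dose. If each of $m$ types has its own dose-response curve, blind policies are first-order optimal if and only if $m=o(N^{1/3})$. If the curves are additive in $K-1$ binary covariates, they are first-order optimal if and only if $|\log(K4^K/N)|\to\infty$. In that model, early covariates help at one critical scale and at no larger or smaller one.

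**Keywords:** adaptive dose-finding • delayed covariates • precision medicine • Bayes risk

## 1. Introduction

### 1.1. Research Motivation

Delshad and Khademi (2022) formulate a trial that seeks, for every patient type, the smallest dose achieving a fraction $L$ of the maximal response. Their decision maker (DM) sees each patient's covariates and then chooses a dose. Among the limitations of the model, they note that covariates may be slow or costly to collect. In their warfarin study, the covariate is a genotype.

The final analysis certainly needs the covariates. It is less clear that the allocation does. If it does not, patients can be dosed on arrival and genotyped later in batches. We therefore ask: *when does a personalized trial need to know the patient's type before assigning the dose?*

### 1.2. Proposed Framework

We keep the response model, target dose, and objective of Delshad and Khademi (2022) and change only the order of events. A blind DM assigns the dose first and then observes the covariates and the response. We compare the optimal blind risk with the optimal unrestricted risk. Both are values of intractable dynamic programs, so the comparison requires bounds that hold for every adaptive policy.

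### 1.3. Model Properties and Distinction

With $m$ types and $K$ parameters per dose, a type's curve can be estimated to within about $\sqrt{K/N}$. Its target dose remains undecided only if the curve lies that close to a boundary at which the target changes. The number of undecided types is therefore of order
$$\lambda=m\sqrt{K/N}.$$
For the two balanced models of Section 3, and under the growth condition stated there, we find three regimes.

First, if $\lambda\to0$, there is rarely more than one undecided type. The DM can dose everyone as that type requires, and blindness costs nothing to first order.

Second, if $\lambda$ has a finite positive limit, undecided types compete for different doses. Every blind policy then loses a constant factor.

Third, if $\lambda\to\infty$, a blind DM can adapt only to the population-average curve. When each type has its own curve, an unrestricted DM does strictly better. When covariate effects are additive, every patient is informative about many undecided types, their demands average out, and the advantage disappears again.

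### 1.4. Paper Structure

Section 2 reviews related work. Sections 3 and 4 give the model and its risk constants. Section 5 proposes a blind policy, and Section 6 states the results. Section 7 discusses limitations, and Section 8 concludes. All proofs are in Appendix A.

## 2. Related Literature

Two streams of work are relevant: (i) pure exploration with covariates and (ii) Bayes risk asymptotics for adaptive sampling.

In the first stream, the closest work is Russac et al. (2021). Their "proportional" and "agnostic" modes are the two orders of events that we compare. They study fixed-confidence comparison of population-averaged means with a control, for a fixed number of subpopulations. They show that the modes coincide for normal responses with a common variance when subpopulations are weighted by prevalence. Our problem has a separate target for every type, and our thresholds arise from competition among a growing number of targets. Ding et al. (2022) and Du et al. (2022) study covariate-specific selection when the experimenter chooses the covariates. Shahverdikondori et al. (2026) quantify the gain from choosing contexts rather than passively observing them. We know of no earlier threshold, in the number of types, for the value of seeing a context before acting.

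In the second stream, Lai (1987) and Komiyama et al. (2021) express Bayesian regret through the prior density at ties. The latter attain the optimal simple-regret rate with two stages. Huang et al. (2026) also use near-ties and a reduction to a normal sign problem. We borrow these ideas for Propositions 1 and 2, where one near-tie at a time matters. Propositions 3 and 4 concern simultaneous near-ties and need different arguments. Our Lemma 2 is a standard comparison of normal experiments, in the spirit of Greenshtein (1996) and Liang et al. (2022).

Delshad and Khademi (2022) propose a one-step look-ahead policy, DOL. Their optimality result concerns two doses and homogeneous patients.

## 3. Problem Formulation

Fix doses $1,\dots,Z$ with $Z\ge3$, variances $\sigma_z^2>0$, and $L\in(0,1]$. Patient types form a set $\mathcal X\subset\mathbb R^K$ of size $m$, with prevalences $\mathcal P_x>0$. The unknown $Z\times K$ matrix $\Theta$ has rows $\Theta_z$, and type $x$ has the dose-response curve $\theta^x=\Theta x$.

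At epoch $t=0,\dots,N-1$, a patient of independently drawn type $x^t$ receives a dose $z^t$. The response is $\mathcal N(\theta^{x^t}_{z^t},\sigma^2_{z^t})$. Let $\mathcal F^t$ contain the types, doses, and responses of the first $t$ patients. The target dose of type $x$ is $g(\theta^x)$, where
$$g(\theta)=\min\{z:\theta_z\ge L\max_j\theta_j\},$$
and $g(\theta)=1$ if $\max_j\theta_j<0$. The risk of a policy is
$$l=\mathbb E\sum_x\mathcal P_xV_x^N,\qquad V_x^t=\operatorname{Var}(g(\theta^x)\mid\mathcal F^t).$$
Let $B$ be the infimum of $l$ when $z^t$ may depend on $\mathcal F^t$ and $x^t$. Let $B^{\rm bl}\ge B$ be the infimum over blind policies, for which $z^t$ depends on $\mathcal F^t$ only. Independent randomization is allowed in both classes.

To let the number of types grow, we consider two models with $\mathcal P_x=1/m$.

- **Model S (strata).** $\mathcal X$ is the standard basis of $\mathbb R^K$, so $m=K$.
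- **Model M (main effects).** $\mathcal X=K^{-1/2}(\{1\}\times\{-1,1\}^{K-1})$, so $m=2^{K-1}$.

In each model there is a vector $\iota$ with $\iota^\top x=1$ for all types. The prior is
$$\Theta=\nu\iota^\top+\Xi,\qquad \nu\sim\mathcal N(\nu_0,S_0),\tag{1}$$
where the columns of $\Xi$ are $\mathcal N(0,S)$, independent of each other and of $\nu$. The quantities $\nu_0$, $S_0\succeq0$, and $S\succ0$ are fixed. Put $n=N/K$, so that $\lambda=m/\sqrt n$. Limits are taken along any sequence of pairs $(N,K)$ with
$$n/\log(2K)\to\infty.\tag{2}$$

## 4. Discussion of the Objective and Prior

In (1), $\nu$ is a curve shared by the population. Given $\nu$, every $\theta^x$ is $\mathcal N(\nu,S)$, so adding covariates does not change the prior uncertainty about any one type.

The objective is governed by the discontinuities of $g$. When $\max_j\theta_j>0$, the target is the smallest $i$ with $\theta_i\ge L\theta_j$ for all $j>i$. Hence $g$ is locally constant outside the union $\mathcal H$ of the hyperplanes $\theta_i=L\theta_j$ ($i<j$) and $\theta_j=0$.

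A *face* $f$ is a connected component of one hyperplane after the others are removed. Let $a_f$ be the unit normal of that hyperplane and $\Delta_f$ the jump of $g$ across $f$ in that direction. Let $p_f(\nu)$ be the surface integral over $f$ of the $\mathcal N(\nu,S)$ density. For positive dose weights $w$, define
$$s_f(w)=\Big(\sum_z\frac{a_{fz}^2\sigma_z^2}{w_z}\Big)^{1/2},\qquad c(\nu,w)=\frac1{\sqrt\pi}\sum_f\Delta_f^2\,p_f(\nu)\,s_f(w).$$
By Cauchy–Schwarz, the infimum of $s_f(w)$ over probability vectors is $s_f^*=\sum_z|a_{fz}|\sigma_z$. It corresponds to the Neyman allocation $w^f_z=|a_{fz}|\sigma_z/s_f^*$. Our two risk constants are
$$c_*=\frac1{\sqrt\pi}\,\mathbb E\sum_f\Delta_f^2\,p_f(\nu)\,s_f^*,\qquad c^\dagger=\mathbb E\inf_{\sum_zw_z=1}c(\nu,w).\tag{3}$$
The first gives each face its own allocation. The second makes all faces share one.

These constants satisfy $0<c_*<c^\dagger<\infty$. To see this, take $i<j$, set $\theta_i=L$ and $\theta_j=1$, and make the other coordinates generic and negative. This point lies on a face $f_{ij}$ whose jump is nonzero and whose normal involves only doses $i$ and $j$. Every probability vector has $w_i+w_j\le2/3$ for one of $f_{12},f_{13},f_{23}$, and for that face $s_f(w)\ge\sqrt{3/2}\,s_f^*$.

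## 5. Proposed Policy and Benchmark

The Two-Stage Blind (TSB) policy has parameters $R>0$ and $0<\varepsilon<1/(2Z)$. Put $b=1-2Z\varepsilon$. Adding $\varepsilon$ to a vector means adding it to each coordinate.

1. Give each dose to $2\varepsilon N$ patients. Form an interim estimate $\bar\Theta$, a randomized version of the posterior mean specified in Appendix A.2.
2. Let $F_f$ be the set of points of $f$ with norm at most $R$ and distance at least $1/R$ from the other hyperplanes. Find the undecided types
$$D_f=\{x:\bar\Theta x=\zeta+u_xa_f/\sqrt n\text{ for some }\zeta\in F_f,\ |u_x|\le R\}.$$
3. Choose a probability vector $\hat w$ minimizing $\sum_f\Delta_f^2|D_f|\,s_f(\varepsilon+bw)$. Draw the remaining $bN$ doses independently from $\hat w$.

TSB uses covariates only at one interim analysis and at the end. Its benchmark is the optimal unrestricted policy, whose risk is no larger than that of DOL.

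## 6. Model and Proposed Policy Analysis

Except in Corollary 3, we assume Model S or Model M, the prior (1), and condition (2). The first result identifies the order of the risk.

**Proposition 1.** *In both models, $\liminf\sqrt nB\ge c_*$ and $\limsup\sqrt nB^{\rm bl}<\infty$. In Model S, $\sqrt nB\to c_*$.*

The next two results give exact constants when undecided types are rare or numerous.

**Proposition 2.** *If $\lambda\to0$, then in both models $\sqrt nB^{\rm bl}\to c_*$ and $\sqrt nB\to c_*$.*

**Proposition 3.** *If $\lambda\to\infty$, then in both models $\sqrt nB^{\rm bl}\to c^\dagger$. In Model M, also $\sqrt nB\to c^\dagger$.*

In both propositions, TSB attains the blind constant when we let $N\to\infty$, then $R\to\infty$, and then $\varepsilon\to0$. Between these regimes, no blind policy is first-order optimal.

**Proposition 4.** *If $\lambda\to\lambda_0\in(0,\infty)$, then in both models $\liminf B^{\rm bl}/B>1$.*

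Together, the propositions answer our question.

**Corollary 1.** *(i) In Model S, $B^{\rm bl}/B\to1$ if and only if $m^3/N\to0$. If $m^3/N\to\infty$, the ratio tends to $c^\dagger/c_*>1$.*

*(ii) In Model M, $B^{\rm bl}/B\to1$ if and only if $|\log(K4^K/N)|\to\infty$.*

For an example of the loss in (i), take $Z=3$, $L=1$, equal variances, $S=I$, $S_0=0$, and a flat mean curve $\nu_0$. As the level of $\nu_0$ tends to infinity, (3) gives
$$\frac{c^\dagger}{c_*}\to\frac1{12}\min_{0<v<1/2}\Big\{2\sqrt{\tfrac1v+\tfrac1{1-2v}}+4\sqrt{\tfrac2v}\Big\}\approx1.20.$$
This corresponds to about 44% more patients.

Proposition 3 also limits the value of adapting to responses.

**Corollary 2.** *In Model M with $S_0=0$ and $K4^K/N\to\infty$, the optimal constant is approached by policies that use neither covariates nor responses. No policy, including DOL, improves on them to first order.*

Finally, for a fixed set of types, neither balance nor the special prior is needed.

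**Corollary 3.** *Let $\mathcal X$ be a fixed finite set of nonzero, pairwise nonparallel vectors spanning $\mathbb R^K$. Take any fixed positive prevalences and any fixed normal prior with positive definite covariance. Then $\sqrt NB$ and $\sqrt NB^{\rm bl}$ both converge to*
$$\sum_x\mathcal P_x\sqrt{x^\top M^{-1}x}\;c_*^x,\qquad M=\sum_x\mathcal P_xxx^\top,$$
*where $c_*^x$ is $c_*$ computed with the prior density of $\theta^x$ in the surface integrals.*

Distinct types are automatically nonparallel when the first covariate is an intercept.

## 7. Practical Challenges and Limitations

The results are first-order asymptotic statements and give no guarantee for a trial of 100 patients. Proposition 4 proves a gap but does not determine its size. The thresholds in Corollary 1 rely on equal prevalences and the prior (1). Singular priors, including the additive covariance in the experiments of Delshad and Khademi (2022), are not covered.

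The objective also measures learning only. A covariate that determines whether a dose is safe must be known before dosing, whatever its statistical value.

## 8. Conclusion

A trial can learn personalized doses efficiently without personalizing its allocation. In the two models studied here, whether it can do so is determined by the number of undecided types. With separate strata, early covariates become valuable when the number of strata reaches the cube root of the sample size. With additive binary covariates, they have first-order value only when the sample size is of order $K4^K$.

## Appendix A: Proofs

### A.1. Preliminaries

We ignore the rounding of sample sizes and stack $\Theta$ by dose when writing covariances. The positive constants $C$ and $\gamma$ may change from line to line. They may depend on $\varepsilon$ and $R$ unless stated otherwise, but not on $N$, $K$, or the type.

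Put $\rho_{xy}=x^\top y$ and $d(\theta)=\sqrt n\operatorname{dist}(\theta,\mathcal H)$. Both models satisfy
$$|x|=1,\qquad \frac1m\sum_xxx^\top=\frac IK,\qquad \frac1m\sum_y\rho_{xy}^2=\frac1K,\qquad 1-\rho_{xy}^2\ge\frac1K\quad(x\ne y).$$
Also $K\le m$, and $K\to\infty$ whenever $\lambda$ is bounded away from zero.

For a given policy, let $w_z$ be the fraction of the $N$ patients who receive dose $z$, and let $M_z=n^{-1}\sum_{t:z^t=z}x^tx^{t\top}$.

**Lemma 1.** *We can write $M_z-w_zI=Q_z+Y_z$ with $\mathbb E|Y_zx|^2\le1/n$ for every unit vector $x$. This bound also holds given any variables independent of the arriving types. For blind policies, $Q_z=0$. For every policy in Model M, $\|Q_z\|_F\le1$.*

*Proof.* We have $M_z-w_zI=n^{-1}\sum_t\mathbb 1\{z^t=z\}(x^tx^{t\top}-I/K)$. Given the past and the randomization, the indicator is a function $\phi(x^t)$. Let $Q_z$ be the sum of the conditional means and $Y_z$ the martingale remainder. Then $\mathbb E|Y_zx|^2\le N/(n^2K)=1/n$.

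For a blind policy, $\phi$ is constant, so $Q_z=0$. In Model M, the matrix $xx^\top-I/K$ has zero diagonal, and the functions $Kx_kx_j$ ($k<j$) are centered and orthonormal. By Bessel's inequality, $\|\mathbb E[\phi(x)(xx^\top-I/K)]\|_F\le1/K$. Summing over epochs gives $\|Q_z\|_F\le1$. ∎

**Lemma 2.** *Let $\vartheta\sim\mathcal N(\mu,\Sigma)$ have conditional law $\mathcal N(\mu',\Sigma')$ given a sigma-algebra $\mathcal A$. Suppose $\Sigma'\succeq\Gamma$ for a deterministic $\Gamma\succ0$. Then $\mathcal A$ can be enlarged so that the conditional law is $\mathcal N(\mu'',\Gamma)$, with $\mu''\sim\mathcal N(\mu,\Sigma-\Gamma)$.*

*Proof.* Observe in addition $(\Gamma^{-1}-\Sigma'^{-1})^{1/2}\vartheta$ plus independent standard normal noise. The posterior covariance becomes $\Gamma$, so $\vartheta-\mu''\sim\mathcal N(0,\Gamma)$ is independent of $\mu''$. Dividing characteristic functions gives the law of $\mu''$. ∎

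**Lemma 3.** *Given $\nu$, let the curves $\eta^x$ be jointly normal with mean $\nu$ and cross-covariances $\rho_{xy}S_n$, where $S_n\to S$ is deterministic. For compact $F\subset f$, let $p_F(\nu)$ be the surface integral over $F$, and put*
$$D=\{x:\eta^x=\zeta+u_xa_f/\sqrt n,\ \zeta\in F,\ |u_x|\le R\}.$$
*Let $\phi$ be continuous.*

*(a) $\sqrt n\,\mathbb E[\phi(u_x)\mathbb 1\{x\in D\}\mid\nu]\to p_F(\nu)\int_{-R}^R\phi$, boundedly in $\nu$.*

*(b) Given $\nu$, we have $\mathbb P(d(\eta^x)\le r)\le Cr/\sqrt n$ and, for $x\neq y$,*
$$\mathbb P(d(\eta^x)\le r,\ d(\eta^y)\le r')\le Crr'(1+\sqrt K\rho_{xy}^2)/n.$$

*(c) If $\lambda\to\infty$, then $\lambda^{-1}\sum_{x\in D}\phi(u_x)\to p_F(\nu)\int_{-R}^R\phi$ in $L^1$.*

*(d) If $\lambda\to\lambda_0\in(0,\infty)$ and $F$ has positive surface measure, then for each $k$, $\limsup\mathbb P(|D|\le k)\to0$ as $R\to\infty$, uniformly over the choice of $(S_n)$.*

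*Proof.* Part (a) follows by writing the density in the coordinates $(\zeta,u_x)$.

For (b), the component of $\eta^x$ normal to any hyperplane has bounded density. Given $\eta^x$, that of $\eta^y$ has density at most $C(1-\rho_{xy}^2)^{-1/2}$. Moreover,
$$(1-\rho_{xy}^2)^{-1/2}\le1+\rho_{xy}^2(1-\rho_{xy}^2)^{-1/2}\le1+\sqrt K\rho_{xy}^2.$$

In (c) and (d), $K\to\infty$. Fix $\nu$. For pairs with $|\rho_{xy}|\le K^{-1/4}$, the joint density approaches the product density uniformly on compact sets. The corresponding summands therefore have covariance $o(1/n)$. The other distinct pairs form a fraction at most $K^{-1/2}$ of all pairs, and by (b) they contribute $O(\lambda^2K^{-1/2})$. Thus
$$\operatorname{Var}\Big(\sum_{x\in D}\phi(u_x)\,\Big|\,\nu\Big)\le\max_{[-R,R]}\phi^2\cdot\mathbb E[|D|\mid\nu]+o(\lambda^2).$$
With (a) and dominated convergence, this gives (c). For (d), the conditional mean of $|D|$ tends to $2R\lambda_0p_F(\nu)$, which also bounds its limiting variance. Apply Chebyshev's inequality and integrate over $\nu$. ∎

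### A.2. Reduction to the Undecided Types

For large $n$, we may realize the prior as
$$\Theta=\bar\Theta+H/\sqrt n,\tag{A.1}$$
where the rows $H_z\sim\mathcal N(0,\sigma_z^2I/\varepsilon)$ are independent of each other and of $(\nu,\bar\Theta)$. The curves $\bar\Theta x$ satisfy Lemma 3 with $S_n=S-\operatorname{diag}(\sigma_z^2)/(\varepsilon n)$. Define $D_f$ as in Section 5. These sets are disjoint for large $n$.

Let $\mathcal A$ be generated by $\bar\Theta$ and the trial data. Revealing $\bar\Theta$ can only reduce the risk. For $x\in D_f$, put $X_x=\sqrt n\,a_f^\top\theta^x$. Given $\bar\Theta$, these variables are jointly normal with means $u_x$ and covariances $\tau_f^2\rho_{xy}$, where $\tau_f=s_f(\varepsilon,\dots,\varepsilon)$. Given $\mathcal A$, the variable $X_x$ is $\mathcal N(U_x,s_x^2)$, with
$$s_x^2=\sum_za_{fz}^2\sigma_z^2\,x^\top(\varepsilon I+M_z)^{-1}x.\tag{A.2}$$
For any $v\ge0$, the resolvent identity gives
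$$|s_x^2-s_f(\varepsilon+v)^2|\le C\sum_z|(M_z-v_zI)x|.\tag{A.3}$$

Let $\psi=\Phi(1-\Phi)$, where $\Phi$ is the standard normal distribution function. Write $o_R(1)$ for a term whose absolute value has a limit superior that tends to zero as $R\to\infty$, with $\varepsilon$ fixed.

**Lemma 4.** *Uniformly over policies and types,*
$$\sqrt n\,\mathbb E\operatorname{Var}(g(\theta^x)\mid\mathcal A)=\sqrt n\sum_f\Delta_f^2\,\mathbb E[\psi(U_x/s_x)\mathbb 1\{x\in D_f\}]+o_R(1).$$

*Proof.* Given $\bar\Theta$ with $x\in D_f$, the target equals a constant plus $\Delta_f\mathbb 1\{X_x>0\}$, except with probability $o(1)$. Since $\mathbb P(x\in D_f)\le C/\sqrt n$, these events give the displayed sum up to $o(1)$.

If $x$ is in no $D_f$, the expected variance given $\bar\Theta$ is at most $Z^2\,\mathbb P(|Hx|\ge d(\bar\Theta x)\mid\bar\Theta)$. Use the coordinates $(\zeta,u)$ for each hyperplane. After multiplication by $\sqrt n$, each hyperplane contributes at most
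$$C\iint\mathbb P(|Hx|\ge|u|)\,e^{-\gamma|\zeta|^2}\,\mathbb 1\{|u|>R\text{ or }\zeta\notin\textstyle\bigcup_fF_f\}\,du\,d\zeta,$$
with constants independent of $R$. This tends to zero as $R\to\infty$. ∎

For $0<s\le\tau_f$ and standard normal $\xi$, define
$$\Psi_f(u,s)=\mathbb E\,\psi\Big(\frac{u+\sqrt{\tau_f^2-s^2}\,\xi}{s}\Big).$$
This is the expected posterior variance of $\mathbb 1\{X>0\}$, for $X\sim\mathcal N(u,\tau_f^2)$, after a normal observation leaving variance $s^2$. It is continuous, increasing in $s$, and at most $\psi(u/\tau_f)$. Since $\int\psi=1/\sqrt\pi$,
$$\int_{-R}^R\Psi_f(u,s)\,du\ \uparrow\ \frac s{\sqrt\pi}\quad\text{as }R\to\infty,\text{ uniformly in }s.\tag{A.4}$$

*The interim estimate of TSB.* We use the matrix Chernoff bound (Tropp 2012). Consider a sum of independent positive semidefinite $K\times K$ matrices of norm at most one, whose mean is $\mu I$. Its smallest eigenvalue is below $\mu/2$ with probability at most $Ke^{-\mu/8}$.

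Hence the first-stage matrices satisfy $M_z\succeq\varepsilon I$ for all $z$, except with probability $ZKe^{-\varepsilon n/4}$. By (2), this is $o(n^{-1/2})$, so any continuation may be used on the exceptional event.

Otherwise, condition on the first-stage types. Let $(\mu^0,\Sigma^0)$ and $(\mu^1,\Sigma^1)$ be the prior and interim posterior parameters, and put $\Gamma=\operatorname{diag}(\sigma_z^2/(\varepsilon n))\otimes I$. Then $\Sigma^1\preceq\Gamma\preceq\Sigma^0$ for large $n$. Thus $\mu^1$ has the law of a sum of independent $\mathcal N(\mu^0,\Sigma^0-\Gamma)$ and $\mathcal N(0,\Gamma-\Sigma^1)$ vectors. Draw $\bar\Theta$ from the conditional law of the first summand given that the sum is $\mu^1$. The pair $(\bar\Theta,\Theta)$ then has the law in (A.1).

To bound the risk of TSB, retain only $\bar\Theta$ and the second-stage data. The resulting risk depends only on the law of $(\bar\Theta,\Theta)$, so we compute it under (A.1). Given $\bar\Theta$, the second-stage design is independent of $H$. We may therefore replace $\psi(U_x/s_x)$ by $\Psi_f(u_x,s_x)$ in Lemma 4. By Lemma 1 and (A.3), $s_x-s_f(\varepsilon+b\hat w)\to0$ in conditional probability, uniformly in $\bar\Theta$. Averaging over types gives
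$$\sqrt n\,l\le\frac1\lambda\,\mathbb E\sum_f\Delta_f^2\sum_{x\in D_f}\Psi_f\big(u_x,s_f(\varepsilon+b\hat w)\big)+o_R(1).\tag{A.5}$$
This holds for any choice of $\hat w$ that is a function of $\bar\Theta$.

### A.3. Proof of Proposition 1

The quantity $q_x=\sum_zx^\top M_zx$ depends only on the arriving types. It has mean one and variance at most $1/n$. By (A.2) and Cauchy–Schwarz,
$$s_x^2\ge\sum_z\frac{a_{fz}^2\sigma_z^2}{\varepsilon+x^\top M_zx}\ge\frac{(s_f^*)^2}{Z\varepsilon+q_x}.$$
Condition on $\bar\Theta$ and all arriving types. On $\{q_x\le1+\varepsilon\}$, Lemma 2 applied to $X_x$ bounds the conditional mean of $\psi(U_x/s_x)$ below by
$$\Psi_f\big(u_x,\,s_f^*/\sqrt{1+(Z+1)\varepsilon}\big).$$
Lemmas 3(a) and 4 and (A.4) give $\liminf\sqrt nB\ge c_*/\sqrt{1+(Z+1)\varepsilon}$. Now let $\varepsilon\to0$.

The bound $\limsup\sqrt nB^{\rm bl}<\infty$ follows from (A.5), because $\mathbb E|D_f|\le C\lambda$.

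In Model S, modify the second stage so that patients of type $x\in D_f$ receive doses drawn from $w^f$. Then $M_zx$ equals $x/n$ times a binomial variable with mean $bnw_z^f$. The derivation of (A.5) applies with $s_f(\varepsilon+bw^f)\le s_f^*/\sqrt b$ in place of $s_f(\varepsilon+b\hat w)$. Lemma 3(a) and (A.4) give $\limsup\sqrt nB\le c_*/\sqrt b$. Let $\varepsilon\to0$. ∎

### A.4. Proof of Proposition 2

Suppose $x\in D_f$ is the only undecided type and $\Delta_f\ne0$. Then TSB has $s_f(\varepsilon+b\hat w)\le s_f(\varepsilon+bw^f)$. Such terms contribute at most $c_*/\sqrt b+o(1)$ to (A.5). By Lemma 3(b), all other terms contribute at most
$$\frac C\lambda\sum_{x\ne y}\frac{1+\sqrt K\rho_{xy}^2}{n}\le C\lambda\to0.$$
Let $R\to\infty$ and then $\varepsilon\to0$. Proposition 1 supplies the matching lower bound. ∎

### A.5. Proof of Proposition 3

Put $I_f=[s_f^*/\sqrt{1+Z\varepsilon},\,\tau_f]$. By Lemma 3(c) and uniform continuity,
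$$\mathbb E\sup_{s\in I_f}\Big|\frac1\lambda\sum_{x\in D_f}\Psi_f(u_x,s)-p_{F_f}(\nu)\int_{-R}^R\Psi_f(u,s)\,du\Big|\to0.\tag{A.6}$$

*Upper bound.* By (A.4)–(A.6), TSB satisfies
$$\sqrt n\,l\le\pi^{-1/2}\,\mathbb E\sum_f\Delta_f^2\,p_{F_f}(\nu)\,s_f(\varepsilon+b\hat w)+o_R(1).$$
Since $|D_f|/(2R\lambda)\to p_{F_f}(\nu)$ in $L^1$, the vector $\hat w$ minimizes this sum up to an error vanishing in $L^1$. The right side is therefore at most $c^\dagger/\sqrt b+o_R(1)$.

*Lower bound.* Take any blind policy in either model, or any policy in Model M. Fix $f$ and put $s=s_f(\varepsilon+w)\in I_f$, where $w$ is the random vector of final dose fractions. Sums below run over $D_f$.

We first show that most undecided types have posterior variance close to $s^2$. Lemma 3(b) gives
$$\mathbb E\sum_{x,y}|\rho_{xy}|\le C\lambda+C\lambda^2K^{-1/2}=o(\lambda^2).\tag{A.7}$$
Since $\|Q_z\|_F\le1$,
$$\sum_x|Q_zx|^2=\operatorname{tr}\Big(Q_z^2\sum_xxx^\top\Big)\le\Big(\sum_{x,y}\rho_{xy}^2\Big)^{1/2}.$$
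Cauchy–Schwarz now yields $\mathbb E\sum_x|Q_zx|=o(\lambda)$. Lemma 1, applied given $\bar\Theta$, yields $\mathbb E\sum_x|Y_zx|\le C\lambda/\sqrt n$. By (A.3),
$$\mathbb E\sum_x|s_x^2-s^2|=o(\lambda).\tag{A.8}$$

Next, we recover the distribution of the posterior means by deconvolution. For real $\omega$, put $\chi=\lambda^{-1}\sum_xe^{i\omega X_x}$. Jointly normal variables satisfy
$$|\operatorname{Cov}(e^{i\omega X},e^{i\omega X'})|\le\omega^2|\operatorname{Cov}(X,X')|.$$
Thus (A.7) gives $\chi-\mathbb E[\chi\mid\bar\Theta]\to0$ in $L^2$. Taking conditional expectations given $\mathcal A$, we obtain
$$\frac1\lambda\sum_x\Big(e^{i\omega U_x-\omega^2s_x^2/2}-e^{i\omega u_x-\omega^2\tau_f^2/2}\Big)\to0\quad\text{in }L^2.$$
Use (A.8) to replace $s_x$ by $s$, and multiply by the bounded factor $e^{\omega^2s^2/2}$. This gives
$$\frac1\lambda\sum_x\Big(e^{i\omega U_x}-e^{i\omega u_x-\omega^2(\tau_f^2-s^2)/2}\Big)\to0\quad\text{in }L^1.\tag{A.9}$$
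The $L^1$ norm in (A.9) is at most $2\mathbb E|D_f|/\lambda\le C$ for every $\omega$.

Because $\psi$ is a Schwartz function, $\psi(v/s)=\int k_s(\omega)e^{i\omega v}d\omega$ with $|k_s(\omega)|\le C/(1+\omega^2)$ for $s\in I_f$. Integrating (A.9) against $k_s$ and using dominated convergence gives
$$\frac1\lambda\sum_x\big(\psi(U_x/s)-\Psi_f(u_x,s)\big)\to0\quad\text{in }L^1.$$
Both $\psi(v)$ and $v\psi'(v)$ are bounded, so $|\psi(U_x/s_x)-\psi(U_x/s)|\le C|s_x^2-s^2|$. Combining these facts with Lemma 4, (A.4), (A.6), and (A.8), we get
$$\sqrt n\,l\ge\mathbb E\,c(\nu,\varepsilon+w)+o_R(1)\ge\frac{c^\dagger}{\sqrt{1+Z\varepsilon}}+o_R(1).$$
Let $R\to\infty$ and then $\varepsilon\to0$ in both bounds. ∎

### A.6. Proof of Proposition 4

We improve a nearly optimal blind policy by using the covariates of its last $\delta N$ patients. The following lemma measures the value of a short adaptive continuation.

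**Lemma 5.** *Let $\vartheta\sim\mathcal N(\mu,\Sigma)$ have conditional law $\mathcal N(\mu',(\Sigma^{-1}+J)^{-1})$ given $\mathcal A$, where $0\preceq J\preceq\kappa\Sigma^{-1}$ and $0<\kappa\le1$. For a bounded function $G$ of $\vartheta$, put $v=\operatorname{Cov}(\vartheta,G)$. Then*
$$\big|\operatorname{Var}(\mathbb E[G\mid\mathcal A])-v^\top\mathbb E[J]\,v\big|\le4\kappa^{3/2}\operatorname{Var}G.$$

*Proof.* Normalize so that $\mu=0$, $\Sigma=I$, $\mathbb EG=0$, and $\operatorname{Var}G=1$. Write $G=v^\top\vartheta+G_2$, where $G_2$ has Hermite components of degree at least two. Then $|v|\le1$ and $\|G_2\|_2\le1$.

The linear part satisfies $\operatorname{Var}(v^\top\mu')=v^\top\mathbb E[J(I+J)^{-1}]v$. This is at most $\kappa$ and is within $\kappa^2$ of $v^\top\mathbb E[J]v$.

Apply Lemma 2 with $\Gamma=I/(1+\kappa)$. By Mehler's formula (Janson 1997), conditioning on the enlarged sigma-algebra multiplies the norm of the degree-$j$ component by $(\kappa/(1+\kappa))^{j/2}$ and preserves orthogonality. Hence $\|\mathbb E[G_2\mid\mathcal A]\|_2\le\kappa$. The total error is at most $2\kappa^2+2\kappa^{3/2}$. ∎

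Choose blind policies with $m(l-B^{\rm bl})\to0$, and put $W^t=\sum_xV_x^t$. By Proposition 1, $\mathbb EW^N=ml\le C$. Here $K\to\infty$ and $K/n\to0$. Let $M_z^t$ and $w_z^t$ count only the first $t$ patients, with the same normalizations as before. Summing Lemma 1 over a basis gives
$$\mathbb E\|M_z^t-w_z^tI\|_F^2\le K/n\to0.\tag{A.10}$$

**Step 1: Every dose receives a positive share.** We claim that some $\varepsilon>0$ satisfies $\liminf\mathbb P(\min_zw_z\ge2\varepsilon)\ge0.9$.

Fix $z$ and a face $f$ with $a_{fz}\Delta_f\ne0$. Put $v_z=3\varepsilon$ and $v_j=2$ for $j\ne z$. Let $\mathcal E$ be the event that $M_j\preceq v_jI$ for all $j$. By (A.10), $\mathbb P(w_z<2\varepsilon)\le\mathbb P(\mathcal E)+o(1)$.

Stop the trial just before the first response whose inclusion would violate one of these bounds, and reveal $\nu$. The event $\mathcal E$ is the event that the trial is not stopped. Apply Lemma 2 given $\nu$, with target covariance $\Gamma_n\otimes I$, where
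$$\Gamma_n=\big(S^{-1}+n\operatorname{diag}(v_j/\sigma_j^2)\big)^{-1}.$$
The resulting posterior mean curves satisfy Lemma 3. Form their set $D$ with $R=\varepsilon^{-1/2}$ and a fixed compact $F\subset f$ of positive measure.

For $x\in D$, the target has posterior variance $\Delta_f^2\psi(u_x/s_f(v))+o(1)$. Since $|u_x|/s_f(v)\le\sqrt3/(|a_{fz}|\sigma_z)$, this is eventually at least some $\gamma>0$ independent of $\varepsilon$. On $\mathcal E$ we have only added information, so
$$C\ge\mathbb E[W^N\mathbb 1_{\mathcal E}]\ge\gamma\,\mathbb E[|D|\mathbb 1_{\mathcal E}],$$
with $C$ also independent of $\varepsilon$. Thus $\mathbb P(\mathcal E)\le\mathbb P(|D|\le k)+C/(\gamma k)$. Choose $k$ large and then $\varepsilon$ small. Lemma 3(d) and a union bound over $z$ prove the claim.

**Step 2: Several types remain undecided.** Fix this $\varepsilon$. Let $0<\delta\le\varepsilon/3$ and $t_0=(1-\delta)N$. No constant below depends on $\delta$. Let $\mathcal G$ be the event that, for all $z$,
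$$w_z^{t_0}\ge\varepsilon\quad\text{and}\quad\|M_z^{t_0}-w_z^{t_0}I\|\le(K/n)^{1/4}.$$
Then $\liminf\mathbb P(\mathcal G)\ge0.9$. The prior precision is bounded, so on $\mathcal G$ the posterior covariance satisfies
$$n\Sigma^{t_0}=\operatorname{diag}(\sigma_z^2/w_z^{t_0})\otimes I+o(1)\tag{A.11}$$
uniformly in operator norm.

Let $\mu^x=\mathbb E[\theta^x\mid\mathcal F^{t_0}]$ and $d_x=d(\mu^x)$. On $\mathcal G$,
$$\mathbb P(\sqrt n|\theta^x-\mu^x|\ge r\mid\mathcal F^{t_0})\le Ce^{-\gamma r^2},\qquad V_x^{t_0}\le Ce^{-\gamma d_x^2}.$$
In particular, with conditional probability at least $1/2$, any two given curves both lie within $C/\sqrt n$ of their posterior means. Lemma 3(b) for the true curves therefore gives, for $x\ne y$,
$$\mathbb P(\mathcal G,d_x\le r)\le\frac{C(1+r)}{\sqrt n},\qquad \mathbb P(\mathcal G,d_x\le r,d_y\le r')\le\frac{C(1+r)(1+r')(1+\sqrt K\rho_{xy}^2)}n.$$
Summing over unit intervals of the distances, we obtain
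$$\mathbb E[W^{t_0}\mathbb 1_{\mathcal G}]\le C,\qquad \mathbb E\Big[\mathbb 1_{\mathcal G}\sum_{x:d_x\le r}\sum_{y\ne x}V_y^{t_0}\rho_{xy}^2\Big]\le\frac{C(1+r)}{\sqrt K}.\tag{A.12}$$

Fix compact sets of positive measure in $f_{12}$, $f_{13}$, and $f_{23}$. By Lemma 3(d), we can choose $R$ so that, with probability at least $0.95$ for large $N$, each set has a true curve within $R/\sqrt n$. The expected number, on $\mathcal G$, of types with $d(\theta^x)\le R$ and $\sqrt n|\theta^x-\mu^x|>R'$ is at most
$$C\sum_x\mathbb E\big[\mathbb 1_{\mathcal G}e^{-\gamma\max(R',\,d_x-R)^2}\big]\le Ce^{-\gamma R'^2/2}.$$
Choose $R'$ to make this less than $0.05$.

Now apply Markov's inequality to (A.12). For large $N$, we obtain an $\mathcal F^{t_0}$-event $\mathcal G'\subset\mathcal G$ of probability at least $1/2$ on which $W^{t_0}\le C_1$ and each of the three compact sets $F$ has a type $x$ with
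$$\operatorname{dist}(\mu^x,F)\le C_1/\sqrt n,\qquad \sum_{y\ne x}V_y^{t_0}\rho_{xy}^2=o(1).\tag{A.13}$$
In Steps 3 and 4, we work on $\mathcal G'$ and condition on $\mathcal F^{t_0}$.

**Step 3: The value of a continuation.** Define
$$v_{yz}=\operatorname{Cov}(\Theta_z,g(\theta^y)),\qquad A_z=n\sigma_z^{-2}\sum_yv_{yz}v_{yz}^\top.$$
Then $0\le\operatorname{tr}A_z\le Cn\|\Sigma^{t_0}\|W^{t_0}\le C_2$.

The matrix $\hat M=n^{-1}\sum_{t\ge t_0}x^tx^{t\top}$ satisfies $\mathbb E\|\hat M-\delta I\|_F^2\to0$. If $\hat M\preceq2\delta I$, any continuation adds precision at most $(3\delta/\varepsilon)(\Sigma^{t_0})^{-1}$. On this event, condition on the future types and apply Lemma 5 to each $g(\theta^y)$. Off the event, the expected variance reduction and the linear term are both bounded by $C(1+\|\hat M\|)$, and so contribute $o(1)$. Every continuation therefore satisfies
$$W^{t_0}-\mathbb EW^N=\frac1n\sum_{t\ge t_0}\mathbb E[x^{t\top}A_{z^t}x^t]+O(\delta^{3/2})+o(1).\tag{A.14}$$
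Let $z^*$ maximize $\operatorname{tr}A_z$. For a blind continuation, the main term is at most $\delta\operatorname{tr}A_{z^*}$.

**Step 4: A better continuation.** One of the three faces, say $f$, has $a_{fz^*}=0$. Let $x$ be its type from (A.13), and choose $z$ with $a_{fz}\ne0$. For each dose $j$,
$$x^\top A_jx=n\sigma_j^{-2}\sum_y\operatorname{Cov}(\theta_j^x,g(\theta^y))^2.$$
For $y\ne x$, we may replace $\theta_j^x$ by $\mathbb E[\theta_j^x\mid\theta^y]$ in the covariance. By (A.11), this regression has variance at most $(C\rho_{xy}^2+o(1))/n$. By Cauchy–Schwarz and (A.13), these terms total $o(1)$.

For $y=x$, replace $g$ by its step function across $f$, as in Lemma 4. With $s=s_f(w^{t_0})$ and $U=\sqrt n\,a_f^\top\mu^x$, we get
$$\sqrt n\operatorname{Cov}(\theta_j^x,g(\theta^x))=\Delta_f\frac{a_{fj}\sigma_j^2}{w_j^{t_0}s}\,\Phi'(U/s)+o(1).$$
Here $|U|\le C_1$, and $s$ is bounded above and away from zero. Thus, for some constant $\gamma_1>0$, the matrix $A=A_z-A_{z^*}$ satisfies
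$$x^\top Ax\ge\gamma_1,\qquad \operatorname{tr}A\ge-C_2.$$

Put $T=1+2C_2/\gamma_1$ and $\phi(y)=\mathbb 1\{K\rho_{xy}^2\ge T\}$. Give a remaining patient of type $y$ dose $z$ if $\phi(y)=1$, and dose $z^*$ otherwise. The main term in (A.14) becomes
$$\delta\operatorname{tr}A_{z^*}+\delta K\,\mathbb E_y[\phi(y)\,y^\top Ay].$$
In Model S, once $K\ge T$, we have $K\mathbb E_y[\phi\,y^\top Ay]=x^\top Ax\ge\gamma_1$.

In Model M, $\phi(y)yy^\top$ is even in $y$, so we may treat all ratios $y_k/x_k$ as independent signs. By permutation symmetry, $K\mathbb E_y[\phi\,yy^\top]=\alpha I+\beta xx^\top$ for some $\alpha,\beta$. Taking the trace and the quadratic form at $x$ gives
$$\alpha+\beta/K=\mathbb E\phi,\qquad \alpha+\beta\ge T\,\mathbb E\phi.$$
Hence $\beta\ge(T-1)\mathbb E\phi$ and $\alpha\le\mathbb E\phi$, while positive semidefiniteness gives $\alpha\ge0$. It follows that
$$K\mathbb E_y[\phi\,y^\top Ay]\ge\big((T-1)\gamma_1-C_2\big)\mathbb E\phi=C_2\,\mathbb E\phi.$$
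By the central limit theorem, $\mathbb E\phi\to2\Phi(-\sqrt T)>0$.

In both models, the new continuation therefore reduces the conditional mean of $W^N$ by at least $\gamma_2\delta-C\delta^{3/2}-o(1)$ relative to the blind one, where $\gamma_2>0$. Fix $\delta$ so that $\gamma_2\delta>C\delta^{3/2}$. Use the new continuation on $\mathcal G'$ and the original policy elsewhere. Then
$$\liminf m(B^{\rm bl}-B)\ge\tfrac12(\gamma_2\delta-C\delta^{3/2})>0.$$
Since $mB$ is bounded, the result follows. ∎

### A.7. Proofs of the Corollaries

*Corollary 1.* We have $\lambda^2=m^3/N$ in Model S and $\lambda^2=K4^{K-1}/N$ in Model M. Every subsequence has a further subsequence along which $\lambda$ converges in $[0,\infty]$. Apply Propositions 1–4 and $c^\dagger>c_*$. ∎

*Corollary 2.* Here $\nu=\nu_0$. In (A.5), take $\hat w$ to be a fixed near-minimizer of $c(\nu_0,\cdot)$, so that no dose depends on the data. By (A.4) and (A.6), the risk constant can be made arbitrarily close to $c^\dagger$. Proposition 3 gives the lower bound. ∎

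*Corollary 3.* Change coordinates so that $\sum_x\mathcal P_xxx^\top=I/K$. The new squared norm $|x|^2$ equals the original $x^\top M^{-1}x/K$. Since $g$ is invariant under positive scaling, the target is $g(\Theta\bar x)$ with $\bar x=x/|x|$.

The design vectors are bounded, so the variance and Chernoff bounds hold with changed constants. Each curve $\Theta\bar x$, and each pair of distinct such curves, has a nondegenerate normal law. Thus Lemma 3(a) holds with the prior density of $\Theta\bar x$, the pair bound in Lemma 3(b) is $Crr'/n$, and Lemma 4 is unchanged.

The lower bound in A.3 and the upper bound in A.4 now apply to each type separately. The surface integrals for $\Theta\bar x$ are $|x|$ times those for $\Theta x$. Weighting by $\mathcal P_x$ and using $\sqrt N=\sqrt K\sqrt n$ gives the stated limit. ∎
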